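# Tight hardness of the stable set problem in graphs with at most ρn disjoint odd cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

The odd cycle packing number ocp(G) of an n-vertex graph G is the maximum number of vertex-disjoint odd cycles in G. Bock, Faenza, Moldenhauer and Ruiz-Vargas asked how this parameter governs the approximability of the stable set problem, and gave greedy algorithms. We prove lower bounds, all under the assumption NP ⊄ BPP.

Let p ≥ 1 be an integer and let ρ be a constant with 1/(2p+3) ≤ ρ < 1/(2p+1). On graphs with ocp(G) ≤ ρn, their ratio $O(n^{1/(p+1)})$ cannot be improved to $n^{1/(p+1)-\varepsilon}$ for any ε > 0. This determines the approximability exponent for every constant 0 < ρ < 1/3. Earlier work gave it only for p = 1.

For an efficiently computable bound ocp(G) ≤ κ(n) with $n/(\log n)^{1/10}\le\kappa(n)=o(n)$, the best ratio is $n^{(2\pm o(1))\kappa/n}$. For smaller κ = ω(n/log n) we determine the exponent up to a factor of two. For κ = cn/log n, with any constant c > 0, we rule out an approximation scheme.

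The tight bounds hold already for graphs without short odd cycles. They combine a randomized product reduction with an algebraic construction, which we analyze using a Kakeya-type entropy inequality.

## 1 Introduction

A stable set of a graph G is a set of vertices no two of which are adjacent, and α(G) denotes the largest size of such a set. On general n-vertex graphs it is NP-hard to approximate α(G) within $n^{1-\varepsilon}$ [19, 30]. On bipartite graphs the edge-node incidence matrix is totally unimodular, and linear programming solves the problem.

The odd cycle packing number interpolates between these two cases. It ranges from 0 to n/3, and the largest absolute value of a sub-determinant of the incidence matrix is $2^{\mathrm{ocp}(G)}$ [18]. Bock et al. [4] raised the following question.

> What approximation ratio can be achieved for the stable set problem, as a function of the odd cycle packing number?

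They gave a polynomial-time approximation scheme (PTAS) for ocp(G) = o(n/log n) and a constant ratio for ocp(G) = O(n/log n). They also obtained the ratio $O(n^{1/(p+1)})$ when ocp(G) ≤ ρn for a constant ρ < 1/(2p+1). This last algorithm discards short odd cycles, picks a stable set greedily, and compares it with the trivial upper bound n. The lower bound in [4] concerns exact algorithms, and leaves open whether these ratios can be improved.

**Our contribution.** We show that the exponent of the greedy algorithm is optimal for every constant ρ.

▶ **Theorem 1.** *Let p ≥ 1 be an integer, and let ρ and ε > 0 be constants with 1/(2p+3) ≤ ρ < 1/(2p+1). On graphs with ocp(G) ≤ ρn, the stable set problem has an $O(n^{1/(p+1)})$-approximation [4]. Unless NP ⊆ BPP, it has no $n^{1/(p+1)-\varepsilon}$-approximation.*

The optimal exponent is therefore a step function of ρ. It equals 1/2 on [1/5, 1/3), 1/3 on [1/7, 1/5), 1/4 on [1/9, 1/7), and so on. The first step follows from a recent theorem of Bonnet [5]. On the other steps his results give the lower bound 1/(2p), which for large p is about half of the true exponent.

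Our proof allows p to grow with n, and so it also applies to sublinear bounds.

▶ **Theorem 2.** *Let ε > 0. Let κ(n) be an integer function, computable in time polynomial in n, with κ = ω(n/log n) and κ = o(n). On graphs with ocp(G) ≤ κ(n), the stable set problem has an $n^{(2+\varepsilon)\kappa/n}$-approximation [4]. Unless NP ⊆ BPP:*

1. *it has no $n^{(2-\varepsilon)\kappa/n}$-approximation, provided that $\kappa(n)\ge n/(\log n)^{1/10}$;*
2. *it has no $n^{(1-\varepsilon)\kappa/n}$-approximation, and in particular no constant-factor approximation.*

*Moreover, unless NP ⊆ BPP, for no constant c > 0 is there a PTAS on graphs with ocp(G) ≤ cn/log n.*

Thus the thresholds of [4] for a PTAS and for a constant ratio are both in the right place. Between n/log n and $n/(\log n)^{1/10}$, we leave a factor of two in the exponent open.

The tight bounds come from the following theorem. The odd girth of a graph is the length of its shortest odd cycle. A graph of odd girth at least 2k+3 has ocp(G) ≤ n/(2k+3).

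▶ **Theorem 3.** *Let ε > 0. Let k = k(n) be an integer function, computable in time polynomial in n, with $1\le k\le(\log n)^{1/10}$ for large n. Unless NP ⊆ BPP, the stable set problem has no $n^{(1-\varepsilon)/(k+1)}$-approximation on graphs of odd girth at least 2k+3.*

Every graph of odd girth at least 2k+3 has a stable set of size $\Omega(n^{k/(k+1)})$. The no-instances in a proof of Theorem 3 must nearly attain this bound. Random graphs with their short cycles deleted do not do so when k ≥ 2. Our reduction uses the following gadget instead.

▶ **Theorem 4.** *For every 0 < ε < 1 there are a constant C and a randomized algorithm with the following property. Given an integer k ≥ 1 and a number $N_0$ with $\log N_0\ge Ck^9$, the algorithm outputs, in time polynomial in $N_0$, a graph Γ on $N\le N_0$ vertices of odd girth at least 2k+3. With probability at least 0.99,*
$$\alpha(\Gamma)\le N\cdot N_0^{-(1-\varepsilon)/(k+1)}.$$

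The vertices of Γ are the points of a vector space of size $Q^{k+1}$. Its edges lie in affine subspaces of size Q, which we call lines. Each line has a direction. A quadratic invariant excludes short cycles in which some direction occurs only once. A parity condition, which depends on the direction, excludes the other short odd cycles.

A set with many more than $Q^k$ points has many collinear pairs in every direction. The difficulty is that, in each direction, all these pairs might violate that direction's parity condition. An entropy inequality lets us compare the directions with one another and rule this out.

**Organization of the paper.** The rest of this section fixes notation and discusses earlier work. Section 2 proves the entropy inequality. Section 3 constructs Γ and proves Theorem 4. Section 4 gives the reduction and proves Theorems 1–3.

### 1.1 Notation

Graphs are finite and simple. An r-approximation is a polynomial-time algorithm, possibly randomized, that returns a stable set of size at least α(G)/r with probability at least 2/3.

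We write log for the binary logarithm and $\mathbf H$ for Shannon entropy in bits. The field with q elements is $\mathbb F=\mathbb F_q$. In the product Γ × H of two graphs, (x,y) and (x′,y′) are adjacent if xx′ ∈ E(Γ) and yy′ ∈ E(H).

### 1.2 Related work

For constant ocp, Fiorini, Joret, Weltge and Yuditsky [16] solve the stable set problem exactly in polynomial time. Large stable sets in graphs without short odd cycles were studied by Erdős, Faudree, Rousseau and Schelp [14], and by Monien and Speckenmeyer [23].

On the hardness side, Bonnet, Thomassé, Tran and Watrigant [6] obtained the exponent 1/(2γ−2) for graphs of girth at least γ. Bonnet [5] improved this to 1/(γ−2), which is tight for triangle-free graphs. For γ = 2k+2 his exponent is 1/(2k), and this is the closest predecessor of Theorem 3. Our construction does not exclude short even cycles, so it does not close the gap for girth left open in [5].

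Graphs like Γ are studied in the theory of cycle-complete Ramsey numbers. The classical construction is that of Erdős [13], and recent improvements include [7, 9]. We know of no published construction reaching the exponent that Theorem 3 requires for k ≥ 2. By a theorem of Alon and Kahale [1], the Lovász theta function cannot certify this exponent.

Several of our tools are borrowed.

- Lines with directions on the moment curve appear in Wenger's graphs [28].
- Destroying cycles by fixing a quadratic form goes back to Behrend [2] and to Ruzsa and Szemerédi [26].
- Section 2 adapts the polynomial method for Kakeya sets and mergers [10, 11, 12], with a Hilbert function estimate in the spirit of Nie and Wang [24]. Green and Ruzsa [17] proved an entropy inequality of this kind for lines.
- The reduction uses the containers of Kleitman and Winston [21] and the sampled graph products of Berman and Schnitger [3]. Our splitting of a subset of Γ × H into two parts follows the arguments of Zhu [29] and of Chalermsook, Laekhanukit and Nanongkai [8].

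## 2 Entropy along curves

In this section we consider a random curve of low degree. We show that its value at any one parameter has little more entropy than its value at some parameter from a prescribed large set.

We use three standard facts on multiplicities [11]. A polynomial vanishes to order j at a point if all its Hasse derivatives of order less than j are zero there.

- If P vanishes to order j at z, then its Hasse derivatives of order i ≤ j vanish to order j−i at z.
- If γ is a polynomial curve and P vanishes to order j at γ(t), then P∘γ vanishes to order j at t.
- A polynomial of total degree less than jq that vanishes to order j on all of $\mathbb F^D$ is zero.

▶ **Lemma 5.** *Let $\mathcal K$ be a non-empty set of curves $\gamma:\mathbb F\to\mathbb F^D$ whose coordinates are polynomials of degree at most k, where k ≥ 1. Put $K_t=\{\gamma(t):\gamma\in\mathcal K\}$. For every $t_0\in\mathbb F$ and every non-empty $T\subseteq\mathbb F$,*
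$$|K_{t_0}|\le(1+D\ln q)\left(\frac{2kq}{|T|}\right)^{D}\sum_{t\in T}|K_t|.$$

**Proof.** Let M be a positive integer and d = ⌈M|T|/k⌉ − 1. Then kd < M|T| and d < Mq. Let $\mathcal P$ be the space of polynomials in D variables of total degree at most d.

For $A\subseteq\mathbb F^D$, let $\mathrm{cod}_j(A)$ be the codimension in $\mathcal P$ of the polynomials that vanish to order j on A. This quantity is subadditive in A and invariant under translations of A. Moreover,
$$\mathrm{cod}_j(A)\le|A|\binom{j-1+D}{D},\qquad \mathrm{cod}_M(\mathbb F^D)=\dim\mathcal P=\binom{d+D}{D}.$$

Take $\lceil (q^D/|K_{t_0}|)\,D\ln q\rceil$ independent random translates of $K_{t_0}$. They miss a given point with probability less than $q^{-D}$, so some choice of them covers $\mathbb F^D$. Hence
$$\binom{d+D}{D}\le(1+D\ln q)\,\frac{q^D}{|K_{t_0}|}\,\mathrm{cod}_M(K_{t_0}).\tag{1}$$

Suppose that $P\in\mathcal P$ vanishes to order 2M on $\bigcup_{t\in T}K_t$. Let P′ be a Hasse derivative of P of order less than M, and let $\gamma\in\mathcal K$. The polynomial P′∘γ has degree at most kd < M|T| and vanishes to order M on T. It is therefore zero, and in particular P′(γ(t₀)) = 0. So P vanishes to order M on $K_{t_0}$, which gives
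$$\mathrm{cod}_M(K_{t_0})\le\mathrm{cod}_{2M}\Big(\bigcup_{t\in T}K_t\Big)\le\binom{2M-1+D}{D}\sum_{t\in T}|K_t|.\tag{2}$$

Combine (1) and (2) and let M → ∞. The ratio $\binom{2M-1+D}{D}\big/\binom{d+D}{D}$ tends to $(2k/|T|)^D$. ◀

▶ **Lemma 6.** *Let k ≥ 1, let $Z_0,\dots,Z_k$ be jointly distributed random variables in $\mathbb F^D$, and put $Z(t)=\sum_{i=0}^k t^iZ_i$. For every $t_0\in\mathbb F$ and every non-empty $T\subseteq\mathbb F$,*
$$\mathbf H(Z(t_0))\le\max_{t\in T}\mathbf H(Z(t))+D\log\frac{2kq}{|T|}.$$

**Proof.** Write $h_t=\mathbf H(Z(t))$ and fix ζ > 0. Concatenating ν independent copies of Z gives a random curve $\bar Z$ in $\mathbb F^{D\nu}$ of degree at most k.

Let $\mathcal K$ consist of the outcomes γ such that, for every $t\in\mathbb F$,
$$2^{-\nu(h_t+\zeta)}\le\Pr[\bar Z(t)=\gamma(t)]\le2^{-\nu(h_t-\zeta)}.$$
By the weak law of large numbers, $\Pr[\bar Z\in\mathcal K]\ge1/2$ for large ν. Consequently $|K_t|\le2^{\nu(h_t+\zeta)}$ for all t, and $|K_{t_0}|\ge\frac12\,2^{\nu(h_{t_0}-\zeta)}$.

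Apply Lemma 5 in dimension Dν, take logarithms and divide by ν. The claim follows by letting ν → ∞ and then ζ → 0. ◀

## 3 Graphs without short odd cycles

Throughout this section g = 2k+1 and $q=2^a$. For an integer ℓ ≥ 1, which controls the accuracy, we set
$$r=4\ell+1,\qquad s=r(k+1)^2,\qquad m=2\ell s.$$
The values of ℓ and a are chosen at the end of the section.

### 3.1 Three ingredients

The first ingredient is a quadratic map. Choose a bilinear map $b:\mathbb F^m\times\mathbb F^m\to\mathbb F^r$ uniformly at random, and put
$$\psi(c)=b(c,c),\qquad B(c,d)=b(c,d)+b(d,c).$$
Then ψ(c+d) = ψ(c) + ψ(d) + B(c,d). Call ψ *separating* if any two sets $C,C'\subseteq\mathbb F^m$ of size at least $q^{2s}$ contain c ∈ C and c′ ∈ C′ with ψ(c−c′) ≠ 0.

▶ **Lemma 7.** *The map ψ is separating with probability at least $1-q^{-s^2}$.*

**Proof.** Suppose that C and C′ violate the definition. Then B(c,c′) = ψ(c) + ψ(c′) on C × C′. Taking differences in both arguments shows that B vanishes on U × U′, where U and U′ are the linear spans of C−C and C′−C′.

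Both spaces have dimension at least 2s. Hence there are $c_1,\dots,c_s\in U$ and $d_1,\dots,d_s\in U'$ such that these 2s vectors are linearly independent. They satisfy $B(c_i,d_j)=0$ for all i and j.

For any fixed linearly independent vectors, the s² values $B(c_i,d_j)$ are independent and uniform in $\mathbb F^r$. There are at most $q^{2sm}$ choices of the vectors. Since rs = 2m+s, the failure probability is at most $q^{2sm-rs^2}=q^{-s^2}$. ◀

The second ingredient is a parity condition. Call a vector in $\mathbb F_2^a$ *heavy* if it has fewer than a/g zero coordinates. Part 2 of the next lemma is a weak form of Kleitman's diameter theorem [20].

▶ **Lemma 8.**

1. *A sum of an odd number, at most g, of heavy vectors is non-zero.*
2. *If $A\subseteq\mathbb F_2^a$ and no difference of two elements of A is heavy, then $|A|\le2^{\,a-a/(2g^2)}$.*

**Proof.** In part 1 the summands have fewer than a zeros in total. So in some coordinate they all equal 1, and so does their sum.

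For part 2, assume A is non-empty. Let φ(w) be the Hamming distance from a uniformly random w to A. We have φ = 0 on A and φ ≥ a/g on A + (1,…,1). On one of these two sets, φ is at least a/(2g) away from its mean, always on the same side. Both sets have size |A|. McDiarmid's inequality [22] therefore gives $|A|/2^a\le\exp(-a/(2g^2))$. ◀

The third ingredient is Trevisan's extractor [27], in the strong form established by Raz, Reingold and Vadhan [25]. For each seed it outputs selected bits of a linear encoding of its input, and so it is a linear map. We state it with slack in the parameters.

▶ **Theorem 9** (from [25, 27]). *There is an absolute constant $C_0$ with the following property. Let 0 < η < 1/2, and let a, ν, ν′ be positive integers with $\nu\ge\nu'\ge C_0(a+\log(1/\eta))$. There are $\mathbb F_2$-linear maps*
$$f_1,\dots,f_L:\mathbb F_2^{\nu}\to\mathbb F_2^{a},$$
*where L is a power of two and $\log L\le C_0\log^2(\nu/\eta)$, such that the following holds. If X is uniform on a set of at least $2^{\nu'}$ points, then the statistical distance between $f_u(X)$ and the uniform distribution is at most η on average over u. The maps can be computed in time polynomial in ν, 1/η and L.*

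We identify $\mathbb F^m$ with $\mathbb F_2^{ma}$ as an $\mathbb F_2$-vector space, and apply Theorem 9 with
$$\nu=ma,\qquad\nu'=2sa,\qquad\eta=\frac1{4g^2}.$$
Our parameters will satisfy its hypothesis, as well as
$$\frac{a}{4g^2}>4+(km+1)\log(2kL).\tag{3}$$
In particular log L < a, so L divides q.

### 3.2 The construction

A *point* is a tuple $x=(x_0,\dots,x_k)$ with $x_i\in\mathbb F^m$. Its *signature* is the list of all values $\psi(x_i)$ and $B(x_i,x_j)$ with i < j. There are at most $q^{r(k+1)(k+2)/2}\le q^{2s}$ signatures.

For a polynomial $\lambda(T)=\sum_i\lambda_iT^i$ over $\mathbb F$ of degree at most k, write $\lambda x=\sum_i\lambda_ix_i$. We have
$$\psi(\lambda x)=\sum_i\lambda_i^2\,\psi(x_i)+\sum_{i<j}\lambda_i\lambda_j\,B(x_i,x_j)$$
and B(λx, μx) = ψ((λ+μ)x) − ψ(λx) − ψ(μx). So for fixed λ and μ, the values ψ(λx) and B(λx, μx) depend only on the signature of x.

> **Algorithm 1: The graph Γ**
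>
> **Input:** parameters k, ℓ, a.
>
> **Output:** a graph on the $q^{(k+1)m}$ points.
>
> 1. Choose ψ at random and compute $f_1,\dots,f_L$.
> 2. Partition $\mathbb F$ into sets $T_1,\dots,T_L$ of size q/L. For $t\in T_u$, write u(t) = u.
> 3. Join two points x and x′ if they have the same signature and there are $t\in\mathbb F$ and $c\in\mathbb F^m$ such that
>    - (i) $x'-x=(c,tc,\dots,t^kc)$,
>    - (ii) ψ(c) ≠ 0,
>    - (iii) $f_{u(t)}(c)$ is heavy.

The relation is symmetric because the characteristic is two. By (ii) we have c ≠ 0, so an edge determines t and c. We call t its *direction* and c its *step*. Along this edge, λx changes by λ(t)c.

▶ **Lemma 10.** *The graph Γ has no odd cycle of length at most 2k+1.*

**Proof.** Suppose that there is such a cycle. All its vertices have the same signature.

*Case 1: the cycle uses at most k+1 directions.* The vectors $(1,t,\dots,t^k)$ of these directions are linearly independent. Hence, for each direction separately, the steps of its edges sum to zero.

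Some direction t is used an odd number of times. Apply the additive map $f_{u(t)}$ to its steps. We get an odd number, at most g, of heavy vectors with sum zero. This contradicts Lemma 8.

*Case 2: the cycle uses at least k+2 directions.* Then some direction t is used by exactly one edge xx′. Let c be its step. The rest of the cycle splits at a vertex z into a path from x′ to z and a path from z to x. Each of these has at most k edges, and neither uses the direction t.

Choose polynomials λ and μ of degree at most k with λ(t) = μ(t) = 1, such that λ vanishes on the directions of the first path and μ vanishes on those of the second. Then
$$\lambda x'=\lambda z,\qquad\mu x=\mu z,\qquad\lambda x'-\lambda x=\mu x'-\mu x=c.$$

Since z and x′ have the same signature,
$$B(\lambda x',\mu x)=B(\lambda z,\mu z)=B(\lambda x',\mu x').$$
Thus B(λx′, c) = 0, and therefore
$$\psi(\lambda x)=\psi(\lambda x'-c)=\psi(\lambda x')+\psi(c).$$
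The points x and x′ also have the same signature, so ψ(c) = 0. This contradicts (ii). ◀

### 3.3 Stable sets

▶ **Lemma 11.** *If ψ is separating and (3) holds, then $\alpha(\Gamma)<q^{km+6s}$.*

**Proof.** Suppose not. Then there is a stable set I with $|I|\ge q^{km+4s}$ whose points all have the same signature. Let $X=(X_0,\dots,X_k)$ be uniform on I. For $t\in\mathbb F$ define
$$\pi_t(x)=(x_1-tx_0,\;x_2-t^2x_0,\;\dots,\;x_k-t^kx_0)\in\mathbb F^{km}.$$
The fibers of $\pi_t$ are the *lines* of direction t. Two points lie on the same such line exactly when they satisfy (i) with $c=x_0'-x_0$. A point on a given line is determined by its coordinate $x_0$.

Choose $t_0$ so that $\mathbf H(\pi_{t_0}(X))$ is as large as possible.

*Step 1: some seed works in direction $t_0$.* There are $q^{km}$ lines of this direction. So the probability that X lies on one with fewer than $q^{2s}$ points of I is at most $q^{-2s}$. Conditioned on any other line, $X_0$ is uniform on at least $q^{2s}=2^{\nu'}$ values, and Theorem 9 applies.

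By Fano's inequality, a distribution on $\mathbb F_2^a$ at statistical distance δ from uniform has entropy at least a − δa − 1. Averaging over lines and seeds, we find a seed u such that $W=f_u(X_0)$ satisfies
$$\mathbf H(W\mid\pi_{t_0}(X))\ge(1-q^{-2s})(a-\eta a-1)\ge a-\eta a-2.$$

*Step 2: this seed works in one of its own directions.* Encode W as an element of $\mathbb F$ by any bijection. Then $Z(t)=(\pi_t(X),W)$ is a random curve of degree at most k in $\mathbb F^{km+1}$. By Lemma 6 there is $t\in T_u$ with
$$\mathbf H(\pi_t(X),W)\ge\mathbf H(\pi_{t_0}(X),W)-(km+1)\log(2kL).$$
The choice of $t_0$ gives $\mathbf H(\pi_t(X))\le\mathbf H(\pi_{t_0}(X))$. Subtracting, we obtain
$$\mathbf H(W\mid\pi_t(X))\ge a-\eta a-2-(km+1)\log(2kL).\tag{4}$$

*Step 3: stability bounds the same entropy from above.* Partition I into the classes
$$I_{y,w}=\{x\in I:\ \pi_t(x)=y,\ f_u(x_0)=w\}.$$
Call a class *large* if it has at least $q^{2s}$ points. There are at most $q^{km+1}$ classes. So X lies outside the large classes with probability at most $q^{1-2s}\le1/q$.

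Let $A_y$ be the set of those w for which $I_{y,w}$ is large. Suppose that $w,w'\in A_y$ have a heavy difference. Since ψ is separating, there are $x\in I_{y,w}$ and $x'\in I_{y,w'}$ such that $c=x_0'-x_0$ has ψ(c) ≠ 0. These points have the same signature and lie on a common line of direction t. Furthermore u(t) = u, so $f_{u(t)}(c)=w'-w$ is heavy. Hence x and x′ are adjacent, which is impossible.

Lemma 8 now gives $|A_y|\le2^{\,a-a/(2g^2)}$ for every y. Conditioning also on whether X lies in a large class, we get
$$\mathbf H(W\mid\pi_t(X))\le1+\Big(a-\frac a{2g^2}\Big)+\frac aq\le a-\frac a{2g^2}+2.\tag{5}$$

Since η = 1/(4g²), inequalities (4) and (5) contradict (3). ◀

**Proof of Theorem 4.** Fix an integer $\ell\ge\max\{C_0,4/\varepsilon\}$, so that $m=O_\varepsilon(k^2)$. Let
$$a=\left\lfloor\frac{\log N_0}{(k+1)m}\right\rfloor.$$
By taking C large, we can ensure that $a\ge C'k^6$ for any desired constant C′ = C′(ε). In particular we may assume a ≥ ℓ and a ≥ log(1/η). The hypothesis of Theorem 9 then holds, because $m\ge2s\ge2C_0$.

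We have $\log L=O_\varepsilon(\log^2a)$. So 4g² times the right-hand side of (3) is
$$O_\varepsilon(k^5\log^2a)=O_\varepsilon(a^{5/6}\log^2a).$$
Hence (3) holds when C′ is large.

Put $Q=q^m$. The graph has $N=Q^{k+1}\le N_0$ vertices, and Algorithm 1 runs in time polynomial in $N_0$. Lemma 10 gives the odd girth. By Lemmas 7 and 11, with probability at least 0.99,
$$N/\alpha(\Gamma)\ge q^{m-6s}=Q^{1-3/\ell}.$$
The choice of a gives $Q^{1+1/a}\ge N_0^{1/(k+1)}$. Finally, (1−3/ℓ)/(1+1/a) ≥ 1 − 4/ℓ ≥ 1 − ε. ◀

## 4 Hardness

We now turn a graph Γ with α(Γ) ≤ N/R into a hardness gap of nearly R, using not many more than N vertices. The reduction needs no other information about the stable sets of Γ.

Our starting point is the following constant gap. It follows by applying the reduction of Feige et al. [15] to Håstad's proof systems with arbitrarily small amortized free bit complexity [19].

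▶ **Theorem 12** (from [15, 19]). *For every ε > 0 there are constants 0 < σ < β < 1 with $\beta\ge\sigma^\varepsilon$ such that, for a graph H on h vertices, it is NP-hard to distinguish α(H) ≥ βh from α(H) ≤ σh.*

### 4.1 Containers in a product

Let C ⊆ V(Γ) × V(H). A pair (x,y) ∈ C is *crowded* if (x,y′) ∈ C for some neighbor y′ of y in H. For each x, the vertices y for which (x,y) is an uncrowded pair of C form a stable set of H.

▶ **Lemma 13.** *Let Γ have N vertices and α(Γ) ≤ A, and let H have h ≥ 2 vertices. There is a family $\mathcal C$ of subsets of V(Γ) × V(H) such that:*

1. *every stable set of Γ × H is contained in a member of $\mathcal C$;*
2. *every member of $\mathcal C$ has at most 2Ah crowded pairs;*
3. *$\log|\mathcal C|\le8Ah^2\log^2(Nh)$.*

**Proof.** Given a stable set S of Γ × H, start with C = V(Γ) × V(H). Repeat the following step while C has more than 2Ah crowded pairs, breaking ties by a fixed rule.

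Let $W_y$ be the set of those x for which (x,y) is crowded. Choose y with $|W_y|$ maximum, so that $|W_y|>2A$. Choose a vertex x of maximum degree in $\Gamma[W_y]$. Its degree is at least $|W_y|/A-1\ge|W_y|/(2A)$.

- If (x,y) ∉ S, delete (x,y) from C.
- If (x,y) ∈ S, *record* it and delete all its neighbors in Γ × H from C.

Each step shrinks C and preserves S ⊆ C. Let $\mathcal C$ be the family of all final sets, over all S. Properties 1 and 2 are immediate.

Let Φ be the number of triples (x,y,y′) with yy′ ∈ E(H) and (x,y), (x,y′) ∈ C. Initially Φ ≤ Nh². At the start of each step, $1\le\Phi\le h^2|W_y|$.

A recording step destroys a triple (x′,y,y′) for every neighbor x′ of x in $W_y$. It therefore multiplies Φ by at most 1 − 1/(2Ah²). So the number of recorded pairs is at most
$$1+2Ah^2\ln(Nh^2)\le4Ah^2\log(Nh).$$

An examined pair belongs to S exactly when it is recorded. Hence the set of recorded pairs determines the whole run. This gives $|\mathcal C|\le(Nh+1)^{4Ah^2\log(Nh)}$, and property 3 follows. ◀

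### 4.2 The reduction

Fix 0 < ε ≤ 1/4, and let σ and β be as in Theorem 12.

> **Algorithm 2: Sampling a hard instance**
>
> **Input:** graphs Γ and H, a number R ≥ 2, an integer n.
>
> **Output:** a graph G on n vertices.
>
> 1. Set τ = ⌈log R / log(1/σ)⌉.
> 2. Give each of n vertices an independent uniform label $(x,y_1,\dots,y_\tau)\in V(\Gamma)\times V(H)^\tau$.
> 3. Join two vertices with labels $(x,y_1,\dots,y_\tau)$ and $(x',y_1',\dots,y_\tau')$ if xx′ ∈ E(Γ) and $y_iy_i'\in E(H)$ for some i.

The first coordinate of the label is a homomorphism from G to Γ. Thus the odd girth of G is at least that of Γ.

▶ **Lemma 14.** *Let Γ have N vertices and α(Γ) ≤ N/R, let H have h ≥ 2 vertices, and let $n\ge Nh^2\log^2(Nh)$. Each of the following holds with probability 1 − o(1) as h → ∞.*

1. *If α(H) ≥ βh, then $\alpha(G)\ge\beta n/(2R^\varepsilon)$.*
2. *If α(H) ≤ σh, then α(G) < 18τn/R.*

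**Proof.** Since α(Γ) ≥ 1, we have R ≤ N and hence n/R ≥ h².

For part 1, fix a maximum stable set of H. The vertices of G whose entries $y_1,\dots,y_\tau$ all lie in it form a stable set. Its expected size is at least $\beta^\tau n\ge\beta R^{-\varepsilon}n\ge\beta h^2$. The Chernoff bound gives the claim.

For part 2, take the family $\mathcal C$ of Lemma 13 with A = N/R. Then $\log|\mathcal C|\le8n/R$. Say that a label *fits* a tuple $(C_1,\dots,C_\tau)\in\mathcal C^\tau$ if $(x,y_i)\in C_i$ for all i.

Let S be a stable set of G. For each i, the pairs $(x,y_i)$ taken from the labels of S form a stable set of Γ × H. So all labels of S fit a common tuple.

Fix a tuple and a random label. For each i, the pair $(x,y_i)$ is a crowded pair of $C_i$ with probability at most 2Ah/(Nh) = 2/R. Conditioned on x, the probability that $(x,y_i)$ is an uncrowded pair of $C_i$ for every i is at most $\sigma^\tau\le1/R$. Thus the label fits with probability at most 3τ/R.

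A binomial variable with mean at most z/6 is at least z with probability at most $2^{-z}$. We take z = 18τn/R and apply a union bound over the at most $2^{8\tau n/R}$ tuples. The failure probability is at most $2^{-10\tau n/R}=o(1)$. ◀

Since $\tau=O_\varepsilon(\log R)$, the ratio of the two thresholds in Lemma 14 satisfies
$$\frac{\beta R^{1-\varepsilon}}{36\tau}\ge R^{1-2\varepsilon}\tag{6}$$
as soon as R exceeds a constant that depends on ε.

**Proof of Theorem 3.** Let H be an instance of the problem in Theorem 12, with h large. Set
$$n=h^{\lceil4/\varepsilon\rceil},\qquad k=k(n),\qquad N_0=n^{1-\varepsilon},\qquad R=N_0^{(1-\varepsilon)/(k+1)}.$$
Since $k\le(\log n)^{1/10}$, we have $\log N_0\ge Ck^9$ for large h, and R → ∞.

Construct Γ by Theorem 4 and G by Algorithm 2. This takes time polynomial in h, and G always has odd girth at least 2k+3. We also have
$$Nh^2\log^2(Nh)\le n^{1-\varepsilon/2}\log^2n\le n.$$

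With probability at least 0.99 − o(1), the conclusion of Lemma 14 holds. By (6), the gap is at least
$$R^{1-2\varepsilon}\ge n^{(1-4\varepsilon)/(k+1)}.$$

Suppose that an approximation with this ratio exists. Run it on G, and accept if the returned stable set has size at least 18τn/R. This decides the problem of Theorem 12 with bounded error, so NP ⊆ BPP. Replacing ε by ε/4 gives the theorem. ◀

### 4.3 Larger odd girth

When k exceeds the range of Theorem 4, we use the classical random graphs of Erdős [13] as Γ. This costs a factor of two in the exponent.

▶ **Lemma 15.** *Let $N_0$ and k be positive integers such that $d=N_0^{1/(2k+2)}$ exceeds a suitable absolute constant. In randomized time polynomial in $N_0$, one can construct a graph Γ on $N\le N_0$ vertices with no cycle of length at most 2k+1. With probability at least 0.99, it is non-empty and α(Γ) ≤ 8N(ln d)/d.*

**Proof.** Take a random graph on $N_0$ vertices with edge probability $d/N_0$. The expected number of cycles of length at most 2k+1 is at most $\sum_{j\le2k+1}d^j\le2N_0/d$. While such a cycle exists, delete one of its vertices. By Markov's inequality, $N\ge N_0/2$ vertices remain with probability at least 1 − 4/d.

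Let $z=\lceil3N_0(\ln d)/d\rceil+1$. The probability that the random graph has a stable set of size z is at most
$$\left(\frac{eN_0}{z}\,e^{-d(z-1)/(2N_0)}\right)^{z}\le d^{-z/2}.$$
For large d we have z ≤ 4N₀(ln d)/d ≤ 8N(ln d)/d, and the two failure probabilities sum to less than 0.01. ◀

▶ **Corollary 16.** *Assume NP ⊄ BPP.*

1. *Let ε > 0, and let 1 ≤ k(n) = o(log n) be an integer function computable in time polynomial in n. There is no $n^{(1-\varepsilon)/(2k+2)}$-approximation on graphs of odd girth at least 2k+3.*
2. *For every constant c > 0, there is no PTAS on graphs with ocp(G) ≤ cn/log n.*

**Proof.** For part 1, repeat the proof of Theorem 3 with the graph of Lemma 15, taking $N_0=\lfloor n^{1-\varepsilon}\rfloor$ and R = d/(8 ln d). Since k = o(log n), we have d → ∞. By (6), the gap is at least $n^{(1-4\varepsilon)/(2k+2)}$ for large n. Again, replace ε by ε/4.

For part 2, use the same reduction with ε = 1/4 and $k=\lfloor c_0\log n\rfloor$, where $c_0>0$ is a constant. Now d tends to $2^{3/(8c_0)}$. If $c_0$ is small enough, the gap is at least 2. So the reduction separates α(G) < z from α(G) ≥ 2z, where z = 18τn/R = Θ(n).

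Add isolated vertices until there are n′ = Λn vertices, where $\Lambda=\lceil1/(cc_0)\rceil$. For large n, the odd cycle packing number is at most
$$\frac n{2k+3}\le\frac n{2c_0\log n}\le\frac{cn'}{\log n'}.$$
The stability numbers in the two cases still differ by at least z = Ω(n′). A PTAS would distinguish them.(The reduction only needs $n\ge Nh^2\log^2(Nh)$, which holds as before.) ◀

### 4.4 The odd cycle packing number

For completeness we include a proof of the upper bound, which is due to Bock et al. [4].

▶ **Lemma 17** (from [4]). *Let k ≥ 1 be an integer and 0 < γ ≤ 1. On graphs with (2k+1)·ocp(G) ≤ (1−γ)n, the stable set problem has a $(3/\gamma)\,n^{1/(k+1)}$-approximation.*

**Proof.** Delete the vertex sets of odd cycles of length at most 2k+1 until none is left. At least γn vertices remain. Put $\theta=n^{1/(k+1)}$.

Run a breadth-first search from any remaining vertex, with layers $N_0,N_1,\dots$. Let i be the first index with $|N_{i+1}|\le\theta|N_i|$. We have i ≤ k, since otherwise $|N_{k+1}|>n$. So $N_i$ is stable, as an edge inside it would give an odd cycle of length at most 2k+1.

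The neighbors of $N_i$ lie in $N_{i-1}\cup N_{i+1}$, where $N_{-1}=\emptyset$, and $|N_{i-1}|\le|N_i|$. Add $N_i$ to the solution and delete these three layers. This removes at most $3\theta|N_i|$ vertices. Repeating until no vertex remains, we obtain a stable set of size at least γn/(3θ). ◀

**Proof of Theorem 1.** For the upper bound, apply Lemma 17 with k = p and γ = 1 − (2p+1)ρ > 0. For the lower bound, note that every graph of odd girth at least 2p+3 has ocp(G) ≤ n/(2p+3) ≤ ρn. Theorem 3 with k = p gives the claim. ◀

**Proof of Theorem 2.** For the upper bound, fix a small γ > 0, and let k be the largest integer with (2k+1)κ ≤ (1−γ)n. Since κ = o(n), we have
$$\frac1{k+1}=\Big(\frac2{1-\gamma}+o(1)\Big)\frac\kappa n.$$
Since κ = ω(n/log n), we have $n^{\kappa/n}\to\infty$, which absorbs the factor 3/γ in Lemma 17. So the ratio is at most $n^{(2+\varepsilon)\kappa/n}$ for large n. Instances of bounded size are solved exactly.

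For the lower bounds, let k be the least positive integer with 2k+3 ≥ n/κ. Graphs of odd girth at least 2k+3 then have ocp(G) ≤ κ, and
$$\frac1{k+1}=(2+o(1))\frac\kappa n.$$
If $\kappa\ge n/(\log n)^{1/10}$, then $k\le(\log n)^{1/10}$ for large n, and Theorem 3 gives part 1. In all cases k = o(log n), so Corollary 16(1) gives part 2. The last statement is Corollary 16(2). ◀
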